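# Persistent nonuniqueness of controllability scores of linear time-varying network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllability score is a network centrality defined by a convex optimization problem over a finite horizon. For linear time-invariant systems, it is unique at almost every horizon. For piecewise analytic linear time-varying systems, Umezu and Sato proved uniqueness for almost every tuple of durations of the pieces. An analyst, however, can choose only the horizon. In this paper, we show that this choice does not suffice and determine how much ambiguity can remain. We construct a switched system with four nodes and three snapshots whose scores are nonunique at every sufficiently large horizon. For every piecewise continuous system with $n\ge2$ nodes, we prove that, outside a discrete set of horizons, the set of scores has dimension at most $\lfloor (n-1)/2\rfloor$, and at most $\lfloor n/2\rfloor-1$ if the system is switched. Both bounds are attained on intervals of horizons by undirected networks with nonnegative edge weights and signed self-loops. Finally, we show that for smooth three-node networks, the horizons $T\ge1$ at which uniqueness fails can form any closed set.

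## I. Introduction

### A. Background

Controllability offers a way to rank the nodes of a network by their influence on its dynamics. The controllability score of Sato and Terasaki [1] distributes a unit input budget among the nodes so as to optimize the controllability Gramian at a horizon $T$. Two criteria lead to the volumetric controllability score (VCS) and the average energy controllability score (AECS). Either score defines a ranking only if the optimal distribution is unique.

For linear time-invariant (LTI) systems, uniqueness is well understood. It holds at every horizon for Hurwitz matrices and connected undirected consensus networks, but it can fail at special horizons [1]. Sato and Kawamura [2] proved that it holds at almost every horizon for every matrix. Later work confines the exceptional horizons to an explicit countable set [3, Theorem 7] and, under a rank condition, gives a discrete exceptional set for more general inputs and outputs [4, Theorem 1]. Thus, for an LTI system, a tie can always be broken by moving the horizon slightly.

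Umezu and Sato [5] extended the scores to linear time-varying (LTV) systems made of $m$ real-analytic pieces. This class includes switched systems, also called temporal networks. They proved uniqueness for almost every tuple of durations $(\Delta t_1,\dots,\Delta t_m)$. This paper determines how far that theorem can be strengthened when the system is held fixed.

### B. Challenge

- The first $m-1$ durations belong to the system, and only the last is chosen by the analyst. A null set of tuples may contain a half-line in the last direction. The theorem of [5] therefore leaves open whether a given system has unique scores at almost every horizon.

- Its proof relies on analyticity. It gives no information about other systems, nor about the size of the set of scores when uniqueness fails.

- A fixed direction of ambiguity cannot survive on an interval of horizons (Lemma 2). A counterexample needs a direction that moves with the horizon, and its optimal solutions must be free to move in that direction inside the simplex.

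### C. Contribution

All results concern both the VCS and the AECS.

- We construct a switched system with four nodes and three snapshots in which, at every sufficiently large horizon, a fixed node receives $0$ from one optimal solution and at least $1/5$ from another (Theorem 2). With more snapshots, the network can be undirected with nonnegative edge weights. Four nodes are necessary, and so are three snapshots if the first snapshot is diagonalizable.

- We prove that, outside a discrete set of horizons, the set of scores has dimension at most $\lfloor (n-1)/2\rfloor$ for piecewise continuous systems and at most $\lfloor n/2\rfloor-1$ for switched systems (Theorem 1). Both bounds are optimal for every $n\ge2$ (Theorem 3). Uniqueness can fail on an interval even for time-varying undirected consensus networks with $n\ge4$.

- We show that analyticity in [5] cannot be weakened to smoothness. For three-node networks of class $C^\infty$, the horizons $T\ge1$ with nonunique scores can form any closed set (Theorem 4).

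These examples do not contradict [5]. By that theorem and Fubini's theorem, a piecewise analytic example must have exceptional switching times. Our results show that no choice of horizon need compensate for them.

### D. Outline

Section II recalls the definitions. Section III proves the upper bounds and gives sufficient conditions for uniqueness. Section IV contains the constructions, and Section V concludes. One lemma is proved in the appendix.

## II. Preliminaries

### A. Notation

Let $n\ge2$ be the number of nodes, $e_i$ the standard basis vectors, $\mathbf 1$ the all-ones vector, and $\Delta$ the standard simplex in $\mathbb R^n$. We write
$$
H:=\{v\in\mathbb R^n\mid \mathbf 1^\top v=0\},\qquad \Pi:=I-\tfrac1n\mathbf 1\mathbf 1^\top .
$$
The symbol $\|\cdot\|$ denotes the spectral norm, and $\mathcal L_BX:=BX+XB^\top$. A set of horizons is *discrete* if it has finitely many points in each bounded interval.

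### B. Dynamical systems

We consider
$$
\dot x(t)=A(t)x(t),\qquad t\ge0, \tag{1}
$$
where $A$ is piecewise continuous, and denote its state transition matrix by $\Phi(t,\tau)$.

The system is *piecewise analytic with $m$ pieces* if $A$ is real analytic between consecutive times $0=t_0<\dots<t_{m-1}$ and after $t_{m-1}$. A horizon $T\ge t_{m-1}$ then corresponds to $\Delta t_m=T-t_{m-1}$ in [5]. The system is *switched* if its pieces are constant matrices $A_1,\dots,A_m$, called *snapshots*.

We call the network *undirected* if every $A(t)$ is symmetric with nonnegative off-diagonal entries. Self-loops may have either sign. An undirected network with $A(t)\mathbf 1=0$ is a *consensus network*.

### C. Controllability Gramian and controllability scores

For $p\in\mathbb R^n$, let
$$
W(p;T):=\int_0^T\Phi(T,\tau)\operatorname{diag}(p)\Phi(T,\tau)^\top\mathrm d\tau .
$$
This matrix is linear in $p$, and it is positive definite if $T>0$ and all $p_i>0$. It satisfies
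$$
\partial_TW(p;T)=\mathcal L_{A(T)}W(p;T)+\operatorname{diag}(p),\qquad W(p;0)=O, \tag{2}
$$
and hence
$$
W(p;T')=\Phi(T',T)W(p;T)\Phi(T',T)^\top+\int_T^{T'}\Phi(T',\tau)\operatorname{diag}(p)\Phi(T',\tau)^\top\mathrm d\tau. \tag{3}
$$

**Problem 1.** Minimize $-\log\det W(p;T)$ subject to $p\in\Delta$ and $W(p;T)\succ O$.

**Problem 2.** Minimize $\operatorname{tr}\big(W(p;T)^{-1}\big)$ subject to the same constraints.

Optimal solutions exist for $T>0$ [1], [5] and are called the VCS and the AECS, respectively. Let $\mathcal P(T)$ denote the set of optimal solutions of either problem. Every statement about $\mathcal P(T)$ below holds for both problems. Define
$$
K(T):=\{v\in H\mid W(v;T)=O\}.
$$

The following fact is given for LTI systems in [4, Lemma 2], and its proof does not use time invariance.

**Lemma 1.** If $p^*\in\mathcal P(T)$, then $\mathcal P(T)=(p^*+K(T))\cap\Delta$. Hence $\dim\mathcal P(T)\le\dim K(T)$, with equality if all entries of $p^*$ are positive.

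*Proof.* Both objectives are strictly convex functions of the positive definite matrix $W$. A point of $\Delta$ is therefore optimal exactly when it has the same Gramian as $p^*$. ∎

## III. Upper bounds on nonuniqueness

In this section, we bound the dimension of $\mathcal P(T)$ for a fixed system. We then give conditions under which the LTI conclusion survives switching.

### A. Dimension of the set of scores

**Lemma 2.** If $0\le T<T'$ and $\int_T^{T'}\|A(t)\|\,\mathrm dt<\frac12\log2$, then $K(T)\cap K(T')=\{0\}$.

*Proof.* Let $\rho$ be the integral, let $v\in K(T)\cap K(T')$, and put $D=\operatorname{diag}(v)$. For $\tau\in[T,T']$, we have $\|\Phi(T',\tau)-I\|\le \mathrm e^\rho-1$, so
$$
\|\Phi(T',\tau)D\Phi(T',\tau)^\top-D\|\le(\mathrm e^{2\rho}-1)\|D\|.
$$
By (3), the integral of $\Phi D\Phi^\top$ over $[T,T']$ vanishes. Thus $\|D\|\le(\mathrm e^{2\rho}-1)\|D\|$, and $\mathrm e^{2\rho}<2$ forces $D=O$. ∎

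**Theorem 1.**

1. For every system (1) and every $\overline T>0$, at most $\frac{2}{\log2}\int_0^{\overline T}\|A(t)\|\,\mathrm dt$ horizons $T\in(0,\overline T]$ satisfy $\dim\mathcal P(T)>\lfloor(n-1)/2\rfloor$.
2. For every switched system, $\dim\mathcal P(T)\le\lfloor n/2\rfloor-1$ outside a discrete set of horizons.

*Proof.* By Lemma 1, it suffices to bound $\dim K(T)$.

1) Call $T\ge0$ exceptional if $2\dim K(T)>n-1$. The horizon $0$ is exceptional because $K(0)=H$. The kernels at two exceptional horizons intersect nontrivially, since $\dim H=n-1$. By Lemma 2, the integral of $\|A\|$ between them is at least $\frac12\log2$, which gives the count.

2) Consider a bounded interval on which $A(t)\equiv B$. There, $W(\cdot\,;T)$ is the restriction of an entire function of $T$. Hence $\dim K(T)$ equals its minimum $k$ except at finitely many points. By part 1, $2k\le n-1$. It remains to exclude $2k=n-1$, in which case $n\ge3$.

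On a small open interval, choose a basis $c^{(1)}(T),\dots,c^{(k)}(T)$ of $K(T)$ that is analytic in $T$. For each basis vector $c$, differentiating $W(c(T);T)=O$ twice with (2) gives
$$
W(\dot c;T)=-\operatorname{diag}(c),\qquad 
\mathcal L_B\operatorname{diag}(c)=2\operatorname{diag}(\dot c)+W(\ddot c;T). \tag{4}
$$
The first identity shows that the $2k$ vectors $c^{(j)},\dot c^{(j)}$ are linearly independent. They therefore form a basis of $H$, and
$$
\{W(v;T)\mid v\in H\}=\operatorname{diag}(K(T)). \tag{5}
$$

By (4) and (5), the fixed subspace
$$
\{v\in H\mid \mathcal L_B\operatorname{diag}(v)\in\operatorname{diag}(H)\}
$$
contains every $c^{(j)}(T)$. It then contains their derivatives, so it equals $H$. Thus, for all $v\in H$,
$$
B_{ij}v_j+B_{ji}v_i=0\quad(i\ne j),\qquad \sum_iB_{ii}v_i=0 .
$$
Since $n\ge3$, the pair $(v_i,v_j)$ is arbitrary. Hence $B$ is diagonal, and the last equation makes it a multiple of $I$. The second identity in (4), together with (5), now gives $\dot c^{(j)}\in K(T)$. This contradicts the linear independence above. ∎

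In particular, scores are unique outside a discrete set of horizons for all two-node systems and all three-node switched systems.

**Remark 1.** Let $0<T<T'$ satisfy the hypothesis of Lemma 2. The sum of the objective functions at $T$ and $T'$ is then strictly convex on the common feasible set and has a unique minimizer. Two nearby horizons therefore always determine a unique score jointly, even when neither does alone.

### B. Sufficient conditions for uniqueness

**Proposition 1.** A switched system has unique scores at all $T\ge t_{m-1}$ outside a discrete set under either of the following conditions.

1. No sum of $2,4,\dots,2(n-1)$ eigenvalues of $A_m$, with repetition allowed, is zero.
2. $m=2$, and $A_1$ is diagonalizable over $\mathbb C$.

*Proof.* By analyticity, it suffices to find one $T\ge t_{m-1}$ with $K(T)=\{0\}$.

1) The eigenvalues of $\mathcal L:=\mathcal L_{A_m}$ are sums of two eigenvalues of $A_m$. Thus $\mathcal L$ is invertible, and
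$$
W(v;t_{m-1}+s)=\mathrm e^{s\mathcal L}\big(W(v;t_{m-1})+\mathcal L^{-1}\operatorname{diag}(v)\big)-\mathcal L^{-1}\operatorname{diag}(v).
$$
In a Jordan basis of $\mathcal L$, select $n-1$ coordinates on which $v\mapsto\mathcal L^{-1}\operatorname{diag}(v)$ has a nonzero minor, where $v\in H$. Expand the corresponding minor of $W(\cdot\,;t_{m-1}+s)$ by multilinearity in its rows. The result is a nonzero constant plus terms $q(s)\mathrm e^{\nu s}$, where $q$ is a polynomial and $\nu$ is a nonempty sum of at most $n-1$ eigenvalues of $\mathcal L$. Every such $\nu$ is nonzero, so the minor does not vanish identically.

2) We have $W(v;t_1)=\mathcal F\operatorname{diag}(v)$, where $\mathcal F:=\int_0^{t_1}\mathrm e^{u\mathcal L_{A_1}}\mathrm du$. This operator is diagonalizable, so its kernel and range intersect trivially. Suppose that there are $T_\ell\downarrow t_1$ and unit vectors $v_\ell\in K(T_\ell)$. We may assume $v_\ell\to v$. By (3),
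$$
\mathcal F\operatorname{diag}(v_\ell)=-\int_{t_1}^{T_\ell}\Phi(t_1,\tau)\operatorname{diag}(v_\ell)\Phi(t_1,\tau)^\top\mathrm d\tau .
$$
Passing to the limit puts $\operatorname{diag}(v)$ in the kernel of $\mathcal F$. Dividing by $T_\ell-t_1$ before passing to the limit puts it in the range. This is a contradiction. ∎

The first condition holds for every Hurwitz matrix $A_m$ and for almost every $A_m$, whatever the earlier snapshots are.

## IV. Networks with persistently nonunique scores

Each construction has two phases. The first phase, on $[0,t_*]$, prepares a degenerate Gramian. The second keeps it degenerate while its kernel moves.

### A. Moving kernels

Let $B(s)$ be a continuous matrix function and $\kappa(s)$ a continuous scalar function on an interval $[0,\overline s)$. We call a $C^2$ curve $c(s)\in H$ *adapted* to $(B,\kappa)$ if
$$
\ddot c=\kappa\dot c,\qquad \mathcal L_{B}\operatorname{diag}(c)=\operatorname{diag}(2\dot c-\kappa c). \tag{6}
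$$

**Lemma 3.** Let $A(t_*+s)=B(s)$, and let $c$ be adapted to $(B,\kappa)$. If
$$
W(c(0);t_*)=O,\qquad W(\dot c(0);t_*)=-\operatorname{diag}(c(0)), \tag{7}
$$
then $c(s)\in K(t_*+s)$ for all $s\in[0,\overline s)$.

*Proof.* Put $X=W(c(s);t_*+s)$ and $Y=W(\dot c(s);t_*+s)+\operatorname{diag}(c(s))$. By (2) and (6),
$$
\dot X=\mathcal L_BX+Y,
$$
$$
\dot Y=(\mathcal L_B+\kappa)\big(Y-\operatorname{diag}(c)\big)+2\operatorname{diag}(\dot c)=(\mathcal L_B+\kappa)Y .
$$
Since $X(0)=Y(0)=O$, both functions vanish identically. ∎

The next lemma supplies the first phase. It shows that consensus dynamics alone can create (7).

**Lemma 4.** Let $n\ge3$ and $C=\Pi C\Pi\in\mathbb R^{n\times n}$. There are a time $t_*>0$, a consensus network on $[0,t_*]$, and a positive definite $W_*\in\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$ such that
$$
W(p;t_*)=\operatorname{diag}(Cp)+(\mathbf 1^\top p)W_*\qquad(p\in\mathbb R^n). \tag{8}
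$$
The network can be chosen to be (a) switched, (b) real analytic, or (c) of class $C^\infty$ and zero near $t_*$.

*Proof.* See the appendix. ∎

Suppose that $c^{(1)},\dots,c^{(k)}$ are adapted to $(B,\kappa)$ and that the $2k$ vectors $c^{(j)}(0),\dot c^{(j)}(0)$ are linearly independent. We associate with these curves a matrix $C=\Pi C\Pi$ satisfying
$$
Cc^{(j)}(0)=0,\qquad C\dot c^{(j)}(0)=-c^{(j)}(0), \tag{9}
$$
and acting as the identity on a complement of those $2k$ vectors in $H$. Then (8) implies (7) for each curve, and $K(t_*)$ is spanned by the vectors $c^{(j)}(0)$.

**Lemma 5.** Suppose that (8) holds for this $C$ and some positive definite $W_*\in\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$, and that $A(t_*+s)=B(s)$. Then there is $\delta>0$ such that $\dim\mathcal P(T)=k$ for all $T\in[t_*,t_*+\delta]$.

*Proof.* Let $E$ be a complement of $K(t_*)$ in $H$. For $T\ge t_*$ close to $t_*$, the map $W(\cdot\,;T)$ remains injective on $E$, and Lemma 3 gives $\dim K(T)\ge k$. Hence $\dim K(T)=k$ and $H=E\oplus K(T)$.

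By (8), $W(\mathbf 1/n;t_*)=W_*$. At this point and horizon, the derivatives of the two objectives along $v\in H$ are
$$
-\operatorname{tr}\big(W_*^{-1}\operatorname{diag}(Cv)\big),\qquad-\operatorname{tr}\big(W_*^{-2}\operatorname{diag}(Cv)\big).
$$
Both vanish, because $Cv\in H$ and the powers of $W_*$ have constant diagonals.

Take a closed ball in $\mathbf 1/n+E$, centered at $\mathbf 1/n$ and consisting of positive vectors. At $T=t_*$, each objective is strictly convex on this ball. Its value at the center is therefore smaller than its minimum over the boundary. This strict inequality persists for nearby $T$, giving an interior local minimizer $p^*(T)$.

By convexity, $p^*(T)$ minimizes the objective over all points of $\mathbf 1/n+E$ with positive definite Gramian. Since $H=E\oplus K(T)$, every point of $\Delta$ has the same Gramian as some point of $\mathbf 1/n+E$. Thus $p^*(T)\in\mathcal P(T)$, and Lemma 1 completes the proof. ∎

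We also use a change of time.

**Lemma 6.** Let $\sigma$ be $C^1$ and piecewise $C^2$, with $\sigma(0)=0$ and $\dot\sigma>0$. The scores of
$$
\widetilde A(t):=\dot\sigma(t)A(\sigma(t))-\frac{\ddot\sigma(t)}{2\dot\sigma(t)}I
$$
at horizon $T$ are the scores of $A$ at horizon $\sigma(T)$. If $A$ is undirected, so is $\widetilde A$.

*Proof.* The function $W(p;\sigma(T))/\dot\sigma(T)$ solves (2) for $\widetilde A$. A positive factor independent of $p$ changes neither set of optimal solutions. The last claim is immediate. ∎

### B. A four-node switched system

**Theorem 2.** There is a four-node switched system with the following property. For every sufficiently large $T$, there are $p,q\in\mathcal P(T)$ with
$$
p_3=q_4=0,\qquad p_4=q_3\ge\tfrac15 .
$$
The system can be chosen to have three snapshots. Alternatively, with more snapshots, it can be chosen to be undirected.

*Proof.* For $\mu,\beta>0$, take as the last snapshot
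$$
B=\frac\mu2\begin{pmatrix}-1&0&0&0\\0&-1&0&0\\0&0&1&2\\0&0&2&1\end{pmatrix},
\qquad\text{and let}\quad
c(s)=\begin{pmatrix}1\\-1\\-\beta \mathrm e^{\mu s}\\ \beta \mathrm e^{\mu s}\end{pmatrix}.
$$
Direct substitution in (6) shows that $c$ is adapted to $(B,\mu)$.

*Step 1: condition (7) implies the conclusion.* Write $T=t_*+s$. For $z\in\{e_1,e_2,e_3-e_4\}$, we have $z^\top B=-\frac\mu2z^\top$. By (2), as $T\to\infty$,
$$
\mu\,z^\top W(p;T)z\longrightarrow z^\top\operatorname{diag}(p)z
\quad\text{uniformly in }p\in\Delta. \tag{10}
$$
The three limits are $p_1$, $p_2$, and $p_3+p_4$.

If $p$ is a VCS, optimality in the direction $e_i-p$ gives $\operatorname{tr}\big(W(p;T)^{-1}W(e_i;T)\big)\le4$. Hence $W(e_i;T)\preceq4W(p;T)$. By (10), each of $p_1$, $p_2$, and $p_3+p_4$ is at least $\frac14-o(1)$.

If $p$ is an AECS, compare it with $\mathbf 1/4$. We have $W(\mathbf 1/4;T)\succeq\frac14\int_0^s\mathrm e^{2Bu}\mathrm du$, and $2B$ has eigenvalues $-\mu,-\mu,-\mu,3\mu$. The optimal value is thus at most $12\mu+o(1)$. Apply $z^\top W^{-1}z\ge1/(z^\top Wz)$ to the orthonormal vectors $e_1$, $e_2$, and $(e_3-e_4)/\sqrt2$. By (10),
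$$
\frac1{p_1+o(1)}+\frac1{p_2+o(1)}+\frac2{p_3+p_4+o(1)}\le12+o(1),
$$
with positive denominators. Hence $p_1,p_2\ge\frac1{12}-o(1)$. The first two terms sum to at least $4-o(1)$, so $p_3+p_4\ge\frac14-o(1)$.

In both cases, $p_1,p_2\ge\frac1{13}$ and $p_3+p_4\ge\frac15$ for all large $T$. By Lemma 3,
$$
v=(-\varepsilon,\varepsilon,1,-1)^\top\in K(T),\qquad\varepsilon=\mathrm e^{-\mu s}/\beta .
$$
Once $\varepsilon\le\frac1{13}$, both $p-p_3v$ and $p+p_4v$ lie in $\Delta$. They are optimal by Lemma 1 and have the required entries.

*Step 2: an undirected system satisfying (7).* Set $\mu=\beta=1$. The vectors $c(0)$ and $\dot c(0)$ are linearly independent, so we can apply Lemma 4(a) with $C$ as in (9).

*Step 3: two snapshots satisfying (7).* Define
$$
\gamma(b):=\int_0^{3\pi/2}\mathrm e^{bu}\cos u\,\mathrm du=-\frac{b+\mathrm e^{3\pi b/2}}{1+b^2},
$$
$$
\zeta(b):=\int_0^{3\pi/2}\mathrm e^{bu}\sin u\,\mathrm du=\frac{1-b\mathrm e^{3\pi b/2}}{1+b^2}.
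$$
Let $r:=\gamma(-1)\in(0,1)$. Since $\gamma(0)=-1$, we can fix $b\in(-1,0)$ with $\gamma(b)=-r$. Since $\zeta>|\gamma|$ on $[-1,0)$, both $\zeta_1:=\zeta(-1)$ and $\zeta_2:=\zeta(b)$ exceed $r$. Put
$$
\Lambda=\operatorname{diag}(-1,b),\quad P=\mathrm e^{3\pi\Lambda/2},\quad
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad \beta=\mathrm e^{3\pi(1+b)/4},
$$
$$
M=P^{-1/2}\begin{pmatrix}\zeta_1&r\\r&\zeta_2\end{pmatrix}P^{-1/2}\succ O,
\qquad\text{so that}\quad 
MP=\begin{pmatrix}\zeta_1&r\beta\\r/\beta&\zeta_2\end{pmatrix}.
$$
The function $z\mapsto\int_0^1\mathrm e^{zu}\mathrm du$ maps $\mathbb R$ onto $(0,\infty)$. Hence there is a symmetric $S$ with $\int_0^1\mathrm e^{Su}\mathrm du=M$.

With the orthogonal matrix $Q=\frac1{\sqrt2}[\,e_1+e_2,\ e_3+e_4,\ e_1-e_2,\ e_3-e_4\,]$, define
$$
A_1=Q\begin{pmatrix}O&O\\O&S\end{pmatrix}Q^\top,\qquad
A_2=Q\begin{pmatrix}\Omega&O\\O&\Lambda\end{pmatrix}Q^\top,
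$$
with durations $1$ and $3\pi/2$. Let $t_*=1+3\pi/2$. For $v=(x,-x,y,-y)^\top$ and $D=\operatorname{diag}(x,y)$,
$$
Q^\top\operatorname{diag}(v)Q=\begin{pmatrix}O&D\\D&O\end{pmatrix},\qquad
Q^\top W(v;t_*)Q=\begin{pmatrix}O&X\\X^\top&O\end{pmatrix},
$$
where, by (3),
$$
\begin{aligned}
X&=\mathrm e^{3\pi\Omega/2}DMP+\int_0^{3\pi/2}\mathrm e^{\Omega u}D\mathrm e^{\Lambda u}\mathrm du\\
&=\begin{pmatrix}ry/\beta&\zeta_2y\\-\zeta_1x&-r\beta x\end{pmatrix}
+\begin{pmatrix}rx&-\zeta_2y\\\zeta_1x&-ry\end{pmatrix}\\
&=r(x+y/\beta)\operatorname{diag}(1,-\beta).
\end{aligned}
$$
Thus $W(v;t_*)=r(x+y/\beta)\operatorname{diag}(c(0))$. The vectors $c(0)$ and $\dot c(0)$ correspond to $(x,y)=(1,-\beta)$ and $(0,-\mu\beta)$. Choosing $\mu=1/r$ gives (7). ∎

Theorem 1 shows that four nodes are necessary. One snapshot is impossible by [2]. Two snapshots are impossible by Proposition 1 if the first is diagonalizable, as it is here. The last snapshot also exhibits the resonance that Proposition 1 requires, since its four eigenvalues sum to zero.

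### C. Sharpness of the dimension bounds

**Theorem 3.**

1. For every $n\ge3$, there is an undirected network with two analytic pieces and bounded $A(t)$ such that $\dim\mathcal P(T)=\lfloor(n-1)/2\rfloor$ for all $T\ge t_1$.
2. For every $n\ge4$, there is an undirected switched network such that $\dim\mathcal P(T)=\lfloor n/2\rfloor-1$ on an interval of positive length.
3. For every $n\ge4$, there is a consensus network with two analytic pieces, defined on a bounded time interval, such that $\dim\mathcal P(T)=\lfloor(n-1)/3\rfloor$ on an interval of positive length.

*Proof.* In each case, let $k$ be the asserted dimension and $j=1,\dots,k$. We pad $B$ with zero rows and columns if necessary.

For part 1, take $\kappa=0$ and
$$
B(s)=\operatorname{diag}\Big(O_k,\ \frac{I_k}{1+s},\ \frac1{2+s}\Big),
$$
$$
c^{(j)}(s)=e_j+(1+s)e_{k+j}-(2+s)e_{2k+1}.
$$

For part 2, take $\kappa=1$ and
$$
B=\tfrac12\operatorname{diag}(-I_{k+1},I_{k+1}),
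$$
$$
c^{(j)}(s)=e_j-e_{k+1}+\mathrm e^s(e_{k+1+j}-e_{2k+2}).
$$

For part 3, take $s<1$, $\kappa=2/(1-s)$, and
$$
B(s)=-\frac1{1-s}\sum_{j=1}^k(e_{2j-1}-e_{2j})(e_{2j-1}-e_{2j})^\top,
$$
$$
c^{(j)}(s)=e_{2j-1}-e_{2j}+\frac{e_{2k+j}-e_{3k+1}}{1-s}.
$$

In each case, (6) holds entry by entry. In part 3, the off-diagonal entries vanish because every curve has opposite entries at the two ends of each edge. The $2k$ vectors $\dot c^{(j)}(0)$ and $c^{(j)}(0)-\dot c^{(j)}(0)$ are linearly independent, since each has a coordinate in which all the others vanish.

Apply Lemma 4 with $C$ as in (9), using version (a) for part 2 and version (b) otherwise. Lemma 5 gives dimension $k$ on $[t_*,t_*+\delta]$. This proves parts 2 and 3.

For part 1, apply Lemma 6 with $\sigma(t)=t$ on $[0,t_*]$ and
$$
\sigma(t)=t_*+\delta\big(1-\mathrm e^{-(t-t_*)/\delta}\big)\qquad(t\ge t_*).
$$
The second piece becomes $\dot\sigma B(\sigma-t_*)+I/(2\delta)$, which is analytic and bounded. ∎

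Part 1 gives an example with three nodes and two pieces. Both numbers are minimal, by Theorem 1 and by [5, Theorem 3] with $m=1$.

**Remark 2.** Applying Lemma 6 with $\sigma(t)=\mathrm e^{2at}-1$ and $a>0$ to part 3 gives an undirected network with $\widetilde A(t)\preceq-aI$ throughout its time interval. Its scores are still nonunique on an interval of horizons. Thus uniform dissipation does not play the role that the Hurwitz condition plays for LTI systems.

### D. Exceptional horizons of smooth systems

**Theorem 4.** For every closed set $Z\subset[1,\infty)$, there is an undirected three-node network of class $C^\infty$ such that, for $T\ge1$, the set $\mathcal P(T)$ has more than one point if and only if $T\in Z$.

*Proof.* We start from part 1 of Theorem 3 with $n=3$:
$$
c(s)=(1,\ 1+s,\ -2-s)^\top,\qquad B(s)=\operatorname{diag}\Big(0,\frac1{1+s},\frac1{2+s}\Big).
$$
The matrix in (9) maps $(x,y,-x-y)^\top$ to $(x-y)(1,1,-2)^\top$.

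*Step 1: a smooth junction.* Apply Lemma 4(c) to $C-\Pi$, and call the final time $t_*-1$. On $[t_*-1,t_*]$, choose positive smooth functions $\phi_1,\phi_2,\phi_3$ such that

- $\phi_i=1$ near $t_*-1$;
- $\phi_i(t)=c_i(0)/c_i(t-t_*)$ near $t_*$;
- $\int_{t_*-1}^{t_*}\phi_i^2\,\mathrm dt=1$.

Set $A=\operatorname{diag}(-\dot\phi_i/\phi_i)$ on this interval and $A(t_*+s)=B(s)$ afterward. Then $A$ is smooth, and $\Phi(t_*,\tau)=\operatorname{diag}(\phi_i(\tau))$ on the added interval. By (3),
$$
W(p;t_*)=W(p;t_*-1)+\operatorname{diag}(p).
$$
This has the form (8) for $C$, with $W_*$ replaced by $W_*+I/3$. By Lemma 5, the scores are nonunique on some interval $[t_*,t_*+\delta]$.

*Step 2: selecting the horizons.* Let $g_1,g_2,g_3$ be smooth, with $g_i(0)=0$, $\dot g_i(0)=1$, and $\dot g_i>0$. For the continuation $A(t_*+s)=-\frac12\operatorname{diag}(\ddot g_i/\dot g_i)$, (3) gives
$$
W(p;t_*+s)=G^{-1/2}\big(W(p;t_*)+\operatorname{diag}(p_ig_i(s))\big)G^{-1/2}, \tag{11}
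$$
where $G=\operatorname{diag}(\dot g_i(s))$. The continuation $B$ corresponds to
$$
(g_1,g_2,g_3)=\Big(s,\ \frac s{1+s},\ \frac{2s}{2+s}\Big).
$$

Choose a smooth $\sigma$, with $\sigma(0)=0$ and $\dot\sigma>0$, that maps $[1,\infty)$ onto $[t_*+\delta/2,\,t_*+\delta)$. The set
$$
(-\infty,\delta/4]\ \cup\ \{\sigma(T)-t_*\mid T\in Z\}\ \cup\ [\delta,\infty)
$$
is closed, so it is the zero set of a smooth function $\eta\ge0$ [6, Theorem 2.29]. Since $\eta$ has compact support, we can scale it so that $\dot g_3+\dot\eta>0$ on $[0,\infty)$. Replace $g_3$ by $g_3+\eta$.

Let $s\in[\delta/2,\delta)$. If $\eta(s)=0$, then $\dot\eta(s)=0$. The Gramian (11) is therefore unchanged, and the scores remain nonunique.

If $\eta(s)>0$, let $(x,y,-x-y)^\top\in K(t_*+s)$. The first diagonal entry of (11) gives $y=(1+s)x$. The third then gives $(2+s)\eta(s)x=0$. Hence $K(t_*+s)=\{0\}$, and the scores are unique.

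Applying Lemma 6 with $\sigma$ completes the proof. ∎

## V. Concluding remarks

### A. Summary

For an LTI system, changing the horizon always restores uniqueness of the controllability scores. We have shown that this fails for LTV systems, including switched and undirected ones. The following table gives the largest dimension of the set of scores that can persist on an interval of horizons.

| System class | Largest persistent dimension | Fewest nodes for persistent nonuniqueness |
|---|---|---|
| LTI [2], or one analytic piece [5] | $0$ | impossible |
| Switched | $\lfloor n/2\rfloor-1$ | $4$ |
| Two or more analytic pieces | $\lfloor(n-1)/2\rfloor$ | $3$ |
| Piecewise continuous | $\lfloor(n-1)/2\rfloor$ | $3$ |

For a fixed switched system, a spectral condition on the last snapshot restores uniqueness outside a discrete set of horizons. For any system, using two nearby horizons together gives a unique score.

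### B. Open questions

We have not decided whether two snapshots can produce persistent nonuniqueness when the first is not diagonalizable. For consensus networks, our results place the largest persistent dimension between $\lfloor(n-1)/3\rfloor$ and $\lfloor(n-1)/2\rfloor$, and the exact value remains open.

## Appendix: Proof of Lemma 4

A set *positively spans* a finite-dimensional real vector space if its nonnegative linear combinations fill the space. We use three standard facts; see, for example, [7].

- A set positively spans exactly when no nonzero linear functional is nonnegative on it.
- A positively spanning set has a finite positively spanning subset.
- A finite positively spanning family remains so under small perturbations.

Let $\mathcal M:=\{\Psi\mid\Psi=\Pi\Psi\Pi\}$, identified with the linear operators on $H$. Let $\mathcal S\subset\mathcal M$ consist of the symmetric matrices, and let $\mathcal G\subset\mathcal M$ consist of the operators with positive determinant on $H$. Put $J:=I-\Pi$.

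*Step 1: reduction.* For a consensus network, $\Phi(t_*,\tau)=J+\Psi(\tau)$ with $\Psi(\tau)\in\mathcal M$. Therefore
$$
W(e_i;t_*)=\frac{t_*}{n}J+\frac1n\big(Me_i\mathbf 1^\top+\mathbf 1(Me_i)^\top\big)+N_i,
$$
where
$$
M=\int_0^{t_*}\Psi\,\mathrm d\tau,\qquad N_i=\int_0^{t_*}\Psi e_ie_i^\top\Psi^\top\mathrm d\tau .
$$
For $v\in H$, we also have
$$
\operatorname{diag}(v)=\tfrac1n(v\mathbf 1^\top+\mathbf 1v^\top)+\Pi\operatorname{diag}(v)\Pi .
$$
It thus suffices to arrange, for some $\lambda\in\mathbb R$, that
$$
M=C,\qquad N_i=\Pi\operatorname{diag}(Ce_i)\Pi+\lambda\Pi\quad(i=1,\dots,n). \tag{12}
$$
Then (8) holds with $W_*=\lambda\Pi+t_*J/n$. This matrix equals $W(\mathbf 1/n;t_*)$ and is therefore positive definite.

Define the quotient space $\mathcal N:=\mathcal S^n/\mathbb R(\Pi,\dots,\Pi)$. Let $N(\Psi)\in\mathcal N$ be the class of $(\Psi e_ie_i^\top\Psi^\top)_{i=1}^n$, and put $F(\Psi):=(\Psi,N(\Psi))$. To obtain (12), we show that $\int_0^{t_*}F(\Psi(\tau))\,\mathrm d\tau$ can take any value in $\mathcal M\times\mathcal N$.

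*Step 2: spanning the two factors.* Since $\dim H\ge2$, every $ab^\top$ with $a,b\in H$ is singular on $H$ and lies in the closure of $\mathcal G$. A linear functional nonnegative on $\mathcal G$ is thus nonnegative at $\pm ab^\top$, so it vanishes. Hence $\mathcal G$ positively spans $\mathcal M$.

A linear functional on $\mathcal N$ has the form $\sum_i\operatorname{tr}(Y_iN_i)$, with $Y_i\in\mathcal S$ and $\sum_i\operatorname{tr}Y_i=0$. Suppose that it is nonnegative on $N(\mathcal G)$. Evaluating at $\Psi=a(e_i-e_j)^\top$ gives $Y_i+Y_j\succeq O$ for $i\ne j$. The traces of these matrices sum to zero, so $Y_i+Y_j=O$. Since $n\ge3$, all $Y_i$ vanish. Hence $N(\mathcal G)$ positively spans $\mathcal N$.

Choose $\Psi_1,\dots,\Psi_r\in\mathcal G$ that positively span $\mathcal M$ and whose images under $N$ positively span $\mathcal N$. Set $\Psi_{r+j}:=\Psi_j$ for $j=1,\dots,r$.

*Step 3: spanning the product.* For small $\varepsilon>0$, consider the family
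$$
F(\varepsilon^j\Psi_j)=\big(\varepsilon^j\Psi_j,\ \varepsilon^{2j}N(\Psi_j)\big),\qquad j=1,\dots,2r. \tag{13}
$$
Multiply the factor $\mathcal N$ by $\varepsilon^{-r-1/2}$. Up to a positive scalar, the $j$-th vector becomes
$$
\big(\Psi_j,\ \varepsilon^{j-r-1/2}N(\Psi_j)\big).
$$
As $\varepsilon\to0$, it tends to $(\Psi_j,0)$ if $j>r$. After a further positive rescaling, it tends to $(0,N(\Psi_j))$ if $j\le r$. The limiting family positively spans $\mathcal M\times\mathcal N$, so (13) does too for all small $\varepsilon$.

*Step 4: visiting these matrices.* Every operator in $\mathcal G$ is a finite product of positive definite operators on $H$; see Ballantine [8]. Indeed, such products form a group. This group contains
$$
VDV^{-1}=(VV^\top)(V^{-\top}DV^{-1})
$$
for every invertible $V$ and positive diagonal $D$, in orthonormal coordinates on $H$. It thus contains a nonempty open set and equals the connected group $\mathcal G$.

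Put $\Psi_0=\Pi$. For each $j$, write $\Psi_{j-1}^{-1}\Psi_j=\mathrm e^{S_1}\cdots\mathrm e^{S_q}$ on $H$, with $S_\ell\in\mathcal S$ and $q\ge1$. For small $\varepsilon$, each matrix
$$
S_\ell+\frac{\log\varepsilon}{q}\Pi
$$
is symmetric, has zero row sums, and has nonnegative off-diagonal entries. The product of their exponentials is $J+\varepsilon\Psi_{j-1}^{-1}\Psi_j$.

Fix $\varepsilon$ small enough for all these requirements. Concatenating the snapshots backward in time and rescaling time gives a switched consensus network $\widehat A(\xi)$ on $[0,1]$. Its transition matrix $\widehat\Phi(1,\xi)=J+\widehat\Psi(\xi)$ passes through every $J+\varepsilon^j\Psi_j$. Hence the curve $F(\widehat\Psi(\xi))$ positively spans $\mathcal M\times\mathcal N$.

This property survives small $L^1$ perturbations of $\widehat A$ among consensus networks. For version (b), replace $\widehat A$ by a Bernstein polynomial of a continuous approximation. For version (c), replace it by a smooth approximation that vanishes near $\xi=1$. Both approximations can be made within the convex cone of consensus matrices.

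*Step 5: choosing the speed.* Let $w$ range over the positive step functions on $[0,1]$ in version (a), and over the polynomials positive on $[0,1]$ in versions (b) and (c). The integrals
$$
\int_0^1w(\xi)F(\widehat\Psi(\xi))\,\mathrm d\xi \tag{14}
$$
form a convex cone. By concentrating $w$ near a point, we see that the closure of this cone contains the whole curve. The cone is therefore dense in $\mathcal M\times\mathcal N$. A dense convex subset of a finite-dimensional space is the whole space, so some $w$ gives the value required by (12).

Finally, set
$$
t(\xi)=\int_0^\xi w(u)\,\mathrm du,\qquad t_*=t(1),\qquad A(t(\xi))=\widehat A(\xi)/w(\xi).
$$
This is a consensus network with the required regularity. It satisfies $\Psi(t(\xi))=\widehat\Psi(\xi)$, so $\int_0^{t_*}F(\Psi(\tau))\,\mathrm d\tau$ equals (14). ∎
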